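# Four Regimes of Mutual Entropy-Production in Slow–Fast Bipartite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the long-time rate of mutual entropy-production (MEP) of a finite bipartite Markov network when the rates of one variable are multiplied by a small factor $\gamma$. Feedback is allowed. We assume that each variable jumps with positive rates on a fixed connected graph, that the slow graph has no parallel edges, and that the fast rates distinguish the slow states. The MEP rate then tends to an explicit positive constant, or is of order $1/\ln(1/\gamma)$, or is of order $\gamma^\theta$ with an explicit exponent $\theta\in(0,1)$, or is $O(\gamma)$. In the last regime, away from its boundary, we obtain the coefficient of $\gamma$. The last regime holds for all choices of the kinetics exactly when the slow variable leaves the fast cycle affinities unchanged. We also show that an arbitrarily accurate sensor can have an arbitrarily small MEP per switch of the signal.

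## I. Introduction

Stochastic thermodynamics identifies the entropy production of a stationary Markov process with the relative entropy between its trajectories and their time reversals [1,2]. Applied to a part of the system, the same relative entropy gives the irreversibility visible to an observer of that part [3]. It is hard to compute, because the part is usually not Markovian.

Autonomous sensing raises this difficulty directly. The rate of mutual information between a signal and a sensor is not bounded by the dissipation [4]. Diana and Esposito [5] therefore introduced the mutual entropy-production (MEP), the joint entropy production minus the two marginal ones, and proposed it as a measure of sensing accuracy. They expressed its short-time rate through the decomposition of Ref. [6].

Accurate sensors are much faster than their signals, so the central case is time-scale separation. For that case, Ref. [5] states that the entropy production of the fast variable generically equals its average over frozen slow states, up to a correction linear in the slow rates. The MEP depends on this correction, which was left undetermined.

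Later work on bipartite systems has largely used information flows [7,8], although the relation between the MEP and the mutual information rate was revisited in Ref. [9]. The elimination of fast variables is well understood [6,10]. Hidden slow variables have been studied through fluctuation relations and in particular models [11–14]. We know of no general result for the long-time MEP rate under time-scale separation.

Here we solve this problem for finite networks with positive rates on fixed graphs, when the fast rates distinguish the slow states and the slow graph has no parallel edges. There are four regimes. On an open set of networks, the long-time form of the relation stated in Ref. [5] fails already at order one. On another open set its leading term is correct, but the correction is a fractional power of the slow rates. In the interior of the linear regime, the MEP is set by the time asymmetry of the inferred switching times. In the fractional and critical regimes we determine the order of the MEP but not its prefactor.

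The closest mathematical results concern products of independent, nearly diagonal $2\times2$ matrices. For these, Derrida and Hilhorst [15] predicted a fractional power in the Lyapunov exponent, which was proved for smooth disorder in Ref. [16]. An inverse logarithm occurs at criticality [17]. The same rare fluctuations act here. Our matrices, however, have any size, are correlated, and change their statistics at a rate comparable to their off-diagonal entries.

The linear regime is related to the work of Peres and Quas [18]. They showed that, for a chain with rare transitions observed through a memoryless channel, the conditional entropy rate is at most linear in the transition rate. We also borrow fractional moments from disordered pinning models [19], the likelihood process and recentering argument of change-point theory [20], and repeated sequential tests [21].

Section II defines the networks and their rates. Section III states and proves the main theorem. Section IV applies it to a model system, to the role of the affinities, and to sensing. Section V concludes.

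## II. Entropy production rates in bipartite networks

The slow variable $X$ moves on a finite connected simple graph with at least two vertices and graph distance $d(x,z)$. The fast variable $Y$ moves on a finite connected graph without loops. Parallel fast edges, which represent different reservoirs, are allowed and are recorded in the trajectory.

We denote oriented slow edges by $a$ and oriented fast edges by $e$. An edge $e$ runs from $e_-$ to $e_+$ and has reverse $\bar e$, and likewise for $a$. In state $(x,y)$, the variable $X$ jumps along an outgoing edge $a$ at rate $\gamma w^a_y$, and $Y$ jumps along an outgoing edge $e$ at rate $w^x_e$. Throughout we assume:

* **(A1)** All $w^a_y$ and $w^x_e$ are positive and independent of $\gamma$.
* **(A2)** Different states $x$ have different rate vectors $(w^x_e)_e$.

The fast and slow escape rates are $R^x_y=\sum_{e_-=y}w^x_e$ and $\gamma r^x_y=\gamma\sum_{a_-=x}w^a_y$.

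The process is stationary, with distribution $p(x,y)$. Let $\mathcal P$ denote the density of a trajectory on $[0,T]$, and let the superscript $R$ denote time reversal. For the fast variable,

$$\sigma_Y=\lim_{T\to\infty}\frac1T\,\mathbb E\ln\frac{\mathcal P(\mathbf Y)}{\mathcal P(\mathbf Y^R)},$$

and $\sigma_X$ and $\sigma_{XY}$ are defined in the same way. The long-time MEP rate of Ref. [5] is

$$\sigma^M=\sigma_{XY}-\sigma_X-\sigma_Y. \tag{1}$$

We always take $T\to\infty$ before $\gamma\to0$.

The *frozen dynamics* at $x$ is the motion of $Y$ with $X$ held at $x$. We denote its stationary distribution by $\pi_x$ and its expectation from the initial state $y$ by $\mathbb E^x_y$. Its fluxes and forces are

$$j^x_e=\pi_x(e_-)w^x_e,\qquad A^x_e=\ln(w^x_e/w^x_{\bar e}).$$

Define

$$\bar w^a=\sum_y\pi_{a_-}(y)w^a_y,\qquad f^a_y=\frac{\pi_{a_-}(y)w^a_y}{\bar w^a},\qquad J^a=\bar p(a_-)\bar w^a,$$

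where $\bar p$ is stationary for the rates $\bar w^a$. The distribution $p$ is a bounded rational function of $\gamma$, and the stationarity equations identify its limit. Hence

$$p(x,y)=\bar p(x)\pi_x(y)+O(\gamma). \tag{2}$$

In the decomposition $\sigma_{XY}=\sigma^{(1)}_X+\sigma^{(2)}_X+\sigma^{(3)}_X$ of Refs. [5,6], the second term is

$$\sigma^{(2)}_X=\sum_{x,e}\bar p(x)j^x_eA^x_e+O(\gamma).$$

The other two equal $\gamma\Sigma^{(1)}$ and $\gamma\Sigma^{(3)}$ up to $O(\gamma^2)$, where

$$\Sigma^{(1)}=\sum_aJ^a\ln\frac{J^a}{J^{\bar a}},\qquad \Sigma^{(3)}=\sum_{a,y}J^af^a_y\ln\frac{f^a_y}{f^{\bar a}_y}.$$

## III. Mutual entropy-production under time-scale separation

### A. The four regimes

The log-likelihood ratio between the frozen dynamics at $z$ and at $x$ is

$$U^{xz}_{t,t'}=\sum_{e}\ln\frac{w^z_e}{w^x_e}-\int_t^{t'}(R^z_{Y_u}-R^x_{Y_u})\,du,$$

where the sum runs over the jumps of $Y$ in $(t,t']$. For the reversed trajectory it is

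$$W^{xz}_{t,t'}=\sum_{e}\ln\frac{w^z_{\bar e}}{w^x_{\bar e}}-\int_t^{t'}(R^z_{Y_u}-R^x_{Y_u})\,du=U^{xz}_{t,t'}+\sum_e(A^x_e-A^z_e). \tag{3}$$

The growth rate $\Lambda_{xz}(s)$ of $\mathbb E^x_y\exp(sW^{xz}_{0,t})$ is the Perron eigenvalue of the matrix

$$(\mathcal L_sh)(y)=\sum_{e_-=y}w^x_e\Big(\frac{w^z_{\bar e}}{w^x_{\bar e}}\Big)^sh(e_+)-\big[(1-s)R^x_y+sR^z_y\big]h(y). \tag{4}$$

It is analytic and convex, vanishes at $s=0$, and has slope

$$\mu_{xz}=\Lambda_{xz}'(0)=\sum_ej^x_e(A^x_e-A^z_e)-D_{xz}. \tag{5}$$

Here

$$D_{xz}=\sum_ej^x_e\Big(\ln\frac{w^x_e}{w^z_e}-1+\frac{w^z_e}{w^x_e}\Big)$$

is the relative entropy rate between the two frozen dynamics. By (A2), it is positive for $x\ne z$. When $\mu_{xz}>0$, a trajectory produced at $x$ and played backwards is better explained by $z$ than by $x$. Put

$$\mu=\max_{x\neq z}\mu_{xz},\qquad \mu^*_x=\max_z\mu_{xz}\ge\mu_{xx}=0.$$

When $\mu<0$ we need two more quantities. For $x\ne z$, let $\alpha_{xz}$ be the positive zero of $\Lambda_{xz}$, or $\infty$ if there is none. The first quantity is

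$$\theta=\min_{x\ne z}\,2\,d(x,z)\,\alpha_{xz}. \tag{6}$$

The second describes a single switch along an edge $a$ from $x$ to $z$. Draw $Y_0$ from $f^a$. For $t<0$ use the stationary frozen dynamics at $x$, conditioned on $Y_0$. For $t>0$ use the frozen dynamics at $z$. Denote the expectation by $\mathbb E^a$. The relative likelihood of a switch at time $t$ is

$$b(t)=\frac{w^a_{Y_t}}{w^a_{Y_0}}\times\begin{cases}\exp U^{xz}_{t,0},&t\le0,\\ \exp U^{zx}_{0,t},&t>0.\end{cases} \tag{7}$$

Define $b^R$ by replacing $w^a$ with $w^{\bar a}$ and $U$ with $W$. We show below that $B=\int b\,dt$ and $B^R=\int b^Rdt$ are finite. Thus $q=b/B$ and $q^R=b^R/B^R$ are the distributions of the switching time inferred from the forward and the reversed record. Set

$$\Delta_a=\mathbb E^a\int q(t)\ln\frac{q(t)}{q^R(t)}\,dt,\qquad K=\sum_aJ^a\Delta_a-\Sigma^{(1)}. \tag{8}$$

We write $L=\ln(1/\gamma)$. The notation $u\asymp v$ means that $u/v$ lies between two positive constants for small $\gamma$.

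**Theorem.** *For a network as in Sec. II satisfying (A1) and (A2), the following holds as $\gamma\to0$.*

*(i) If $\mu>0$, then $\sigma^M=\sum_x\bar p(x)\mu^*_x+O(1/L)$.*

*(ii) If $\mu=0$, then $\sigma^M\asymp1/L$.*

*(iii) If $\mu<0$ and $\theta\le1$, then $\sigma^M-K\gamma\asymp\gamma^\theta$.*

*(iv) If $\mu<0$ and $\theta>1$, then $\sigma^M=K\gamma+o(\gamma)$.*

Since $\sigma_X=O(\gamma)$, the long-time relation $\sigma_Y=\sigma^{(2)}_X+O(\gamma)$ holds if and only if $\mu<0$ and $\theta\ge1$. The limit valid in all four cases is

$$\lim_{\gamma\to0}\sigma_Y=\sum_x\bar p(x)\min_z\Big[\sum_ej^x_eA^x_e-\mu_{xz}\Big]. \tag{9}$$

The bracket is the relative entropy rate of the frozen dynamics at $x$ with respect to the time reversal of the frozen dynamics at $z$.

The rest of this section proves the theorem.

### B. Decomposition of the MEP

The positive constants $c,C$ may change between occurrences and do not depend on $\gamma$ or $T$. We always take $\gamma$ small. We call $[n,n+1)$ *cell* $n$ and let $N_n$ count the jumps of both variables in it. We write $\Xi_n$ for a factor of the form $\exp[C(1+N_n)]$. Three standard facts will be used repeatedly.

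**(F1)** Fast and slow jumps can be generated by thinning independent Poisson processes of rates $C$ and $C\gamma$. Hence, from any initial state,

$$\mathbb E[\Xi_0;\ \text{at least } l \text{ slow jumps in cell } 0]\le C(C\gamma)^l.$$

Given the past, a holding time of $X$ has density at most $C\gamma$.

**(F2)** On the event that $X$ stays at $x$ for a time $t$, the law of $Y$ has density between $\mathrm e^{-C\gamma t}$ and $1$ with respect to the frozen law.

**(F3)** Let $h_s$ be the positive eigenvector of (4), normalized so that $c\le h_s\le C$ for $0\le s\le1$. Then $\exp[sW^{xz}_{0,t}-t\Lambda_{xz}(s)]h_s(Y_t)$ is a martingale under $\mathbb E^x_y$. In particular,

$$\mathbb E^x_y\exp(sW^{xz}_{0,t})\le C\exp[t\Lambda_{xz}(s)].$$

*The fast marginal.* For the realized $\mathbf Y$ and any slow path $\xi$ on $[0,T]$, put

$$\Omega(\xi)=\prod_{(a,t)}\gamma w^a_{Y_t}\prod_{(e,t)}w^{\xi_t}_e\,\exp\Big[-\int_0^T(R^{\xi_t}_{Y_t}+\gamma r^{\xi_t}_{Y_t})\,dt\Big].$$

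The products run over the jumps of $\xi$ and of $Y$. Define $\Omega^R$ by replacing $a,e$ with $\bar a,\bar e$. The joint trajectory has density $p(X_0,Y_0)\Omega(\mathbf X)$, and its reversal has density $p(X_T,Y_T)\Omega^R(\mathbf X)$. Let

$$Z_T=\int d\xi\,\frac{\Omega(\xi)}{\Omega(\mathbf X)},\qquad F=\lim_{T\to\infty}\frac{\mathbb E\ln Z_T}{T}. \tag{10}$$

The integral is a sum over walks from $X_0$ to $X_T$ and a Lebesgue integral over their jump times. Define $Z^R_T$ and $F^R$ from $\Omega^R$ in the same way.

The integrals of $\Omega$ with fixed endpoints form matrices that multiply over consecutive time intervals. The sum of their entries is submultiplicative, so its mean logarithm has a growth rate. Over one cell, all entries lie between $\exp[\pm C_\gamma(1+N_n)]$. Consequently, fixing the endpoints or weighting them by $p$ changes the mean logarithm by an amount bounded in $T$.

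The same argument applies to $\Omega^R$, and with $X$ and $Y$ exchanged. All the rates above therefore exist, and

$$\sigma_{XY}-\sigma_Y=F^R-F. \tag{11}$$

*The slow marginal.* Let $G_x$ be the frozen generator minus the diagonal matrix $\gamma r^x_y$. Its leading eigenvalue is $-\nu_x$, with $\nu_x=\gamma\sum_{a_-=x}\bar w^a+O(\gamma^2)$. The spectral gap gives

$$\mathrm e^{\tau(G_x+\nu_x)}(y,y')=\pi_x(y')+O(\gamma+\mathrm e^{-c\tau}).$$

The row sums of this matrix lie between two positive constants. Whatever the law of $Y$ on arrival at $x$, the density for leaving along $a$ after a time $\tau$ is therefore

$$\gamma\bar w^a\exp\big[-\nu_x\tau+O(\gamma+\mathrm e^{-c\tau})\big]. \tag{12}$$

Apply (12) to the successive sojourns of $\mathbf X$ and of $\mathbf X^R$. The terms $\nu_x\tau$ cancel in the ratio, and by (F1) each error has mean $O(\gamma)$. Jumps along $a$ occur at rate $\gamma J^a+O(\gamma^2)$. Hence $\sigma_X=\gamma\Sigma^{(1)}+O(\gamma^2)$, and

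$$\sigma^M=F^R-F-\gamma\Sigma^{(1)}+O(\gamma^2). \tag{13}$$

*A single switch.* Suppose $\mu<0$. Splitting the integral of $b^R$ into cells gives

$$\Xi_0^{-1}\le B^R\le\sum_{n\ge0}\big(\Xi_n\exp W^{zx}_{0,n}+\Xi_{-n-1}\exp W^{xz}_{-n,0}\big).$$

Under $\mathbb E^a$, the past has bounded density with respect to the stationary frozen law. By (F3), $B^R$ has a finite moment of some small positive order. Thus $\ln B^R$ is integrable.

If $W$ is replaced by $U$, the slope (5) becomes $-D_{xz}<0$. The matrix (4) at $s=1$ becomes the frozen generator at $z$, so the positive zero is $s=1$. The forward weight therefore always satisfies the hypotheses of case (iv), with $\theta=2$. In particular, $\ln B$ is always integrable.

Let $\vartheta_t\mathbf Y$ be the trajectory recentered at time $t$. Since $b(t)$ is the likelihood ratio for a switch at $t$,

$$\mathbb E^a[b(t)G(\vartheta_t\mathbf Y)]=\mathbb E^aG$$

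for integrable $G$. From (7), $q(t;\mathbf Y)=b(t;\mathbf Y)\,q(-t;\vartheta_t\mathbf Y)$. Integrating over $t$ gives

$$\mathbb E^a\int q(t)G(\vartheta_t\mathbf Y)\,dt=\mathbb E^aG. \tag{14}$$

Choose $G=\ln[q(0)/q^R(0)]=\ln(B^R/B)$, for which $G(\vartheta_t\mathbf Y)=\ln[q(t)/q^R(t)]$. Then

$$\Delta_a=\mathbb E^a\ln(B^R/B). \tag{15}$$

Put $\kappa=\sum_aJ^a\,\mathbb E^a\ln B$ and $\kappa^R=\sum_aJ^a\,\mathbb E^a\ln B^R$. By (13) and (15), the theorem follows from the next statement.

**Proposition.** *Statements (i)–(iv) hold with $F^R,\kappa^R$ in place of $\sigma^M,K$. In every case, $F=\kappa\gamma+o(\gamma)$.*

We give the proof for $F^R$. The proof of case (iv) applies word for word to $F$, with $U$ and $b$ in place of $W$ and $b^R$.

We first consider displacing the actual jumps of $X$, which occur at times $t_j$. Fix an integer $M\ge1$. Let $B_j^M$ be the integral of $\Omega^R(\xi)/\Omega^R(\mathbf X)$ over the paths obtained by moving jump $j$ by at most $M$, without passing another slow jump. Define $\hat B_j^M$ by requiring in addition that the new time be closer to $t_j$ than to any other slow jump.

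**Lemma 1.** *For any value of $\mu$ and any $0\le\epsilon\le1$, the mean of $\sum_j\ln(\epsilon+B_j^M)$ per unit time is*

$$\gamma\sum_aJ^a\,\mathbb E^a\ln\Big(\epsilon+\int_{-M}^Mb^R\,dt\Big)+O_M(\gamma^2). \tag{16}$$

*The same holds for $\hat B^M_j$.*

*Proof.* Call a slow jump isolated if there is no other within distance $2M$. By (2) and the path density, isolated jumps along $a$, together with the fast trajectory in that window, have intensity $\gamma J^a[1+O_M(\gamma)]$ times the law of $\mathbb E^a$. For these jumps, both integrals equal $\mathrm e^{O_M(\gamma)}\int_{-M}^Mb^Rdt$. This gives the main term.

For any jump, let $N$ count all jumps within distance $2M$. The logarithm in question has absolute value at most

$$C(M+N)+\big|\ln\min\{1,(t_{j+1}-t_j)/2\}\big|.$$

By (F1), the sum of this bound over nonisolated jumps has mean $O_M(\gamma^2)$ per unit time. ∎

### C. An upper bound for all regimes

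The definition of $\mu_{xz}$ ensures that there is a function $g^{xz}$ for which

$$\phi^{xz}_e=\ln(w^z_{\bar e}/w^x_{\bar e})+g^{xz}(e_+)-g^{xz}(e_-)$$

solves the Poisson equation

$$\sum_{e_-=y}w^x_e\phi^{xz}_e-(R^z_y-R^x_y)=\mu_{xz}\quad\text{for all }y. \tag{17}$$

In the joint process, let $\mathcal M^z_t$ be the compensated sum of $\phi_e^{X_uz}$ over the fast jumps $(e,u)$ up to time $t$. These martingales have bounded jumps, and $\sum_z\mathbb E(\mathcal M^z_T)^2\le CT$. On any interval where $X=x$,

$$W^{xz}_{t,t'}=\mu_{xz}(t'-t)+\mathcal M^z_{t'}-\mathcal M^z_t+O(1). \tag{18}$$

Mark the successive times at which some $\mathcal M^z$ has moved by at least $L/8$ since the preceding mark. By orthogonality of martingale increments, the number $m$ of marks before $T$ has mean at most $CT/L^2$.

Suppose that $X$ has $l$ jumps and $\xi$ has $k$ jumps. Cut $[0,T]$ at these jumps and at the marks. On each of the at most $k+l+m+1$ pieces, the terms of (18) after the first sum to at most $L/4+C\le L/2$. Integrating over $\xi$ gives

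$$Z^R_T\le\exp\Big(\int_0^T\mu^*_{X_t}dt+C\gamma T\Big)\,(C\gamma^{-3/2})^l\,\gamma^{-(m+1)/2}\sum_{k\ge0}\frac{(CT\sqrt\gamma)^k}{k!}.$$

Since $\mathbb El\le C\gamma T$, we obtain

$$F^R\le\sum_x\bar p(x)\mu^*_x+C/L. \tag{19}$$

This is the upper bound in cases (i) and (ii).

### D. The upper bound for $\mu<0$

A *detour* of $\xi$ consists of a maximal interval $[t,t')$ on which $\xi\ne X$, together with the jumps of both paths in $[t,t']$. For almost every $\xi$, the two paths never jump simultaneously. Each jump then belongs to exactly one detour. The ratio $\Omega^R(\xi)/\Omega^R(\mathbf X)$ is a product with one factor for each detour.

A detour has type $(k,l)$ if it contains $k$ jumps of $\xi$ and $l$ jumps of $X$. Necessarily $k+l\ge2$. Its *pattern* lists, in time order, which path jumps, along which edge, and in which cell. We write these cells as $n_1\le\dots\le n_{k+l}$.

A *bundle* is the set of all detours with a given pattern and a given set of actual jumps of $X$. Its weight $\omega$ is the integral of the detour factor over the jump times of $\xi$. Fix $s_0\in(0,1/3]$ smaller than every $\alpha_{xz}$.

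**Lemma 2.** *For $s=s_0$, the sum over bundles of type $(k,l)$ starting in a given cell satisfies*

$$\mathbb E\sum\omega^s\le C^{k+l}\gamma^{sk+(1-s)l}. \tag{20}$$

*For type $(1,1)$, the restriction $n_2-n_1\ge M$ gains a factor $\mathrm e^{-cM}$. For $l=0$ and a fixed walk of $\xi$ starting from $x$, (20) holds for any $s\in(0,1]$ smaller than all the $\alpha_{xz}$ along that walk, with $C$ depending on $s$.*

*Proof.* Between jumps $i$ and $i+1$ of the pattern lies a gap of $m_i=\max(n_{i+1}-n_i-1,0)$ full cells. On this gap, $(X,\xi)$ has a prescribed value $(x_i,z_i)$ with $x_i\ne z_i$. The integration volume is at most one, so

$$\omega\le C^{k+l}\gamma^{k-l}\prod_{n\in\{n_1,\dots,n_{k+l}\}}\Xi_n\ \prod_i\exp\big(W^{x_iz_i}_{\text{gap }i}+C_0\gamma m_i\big) \tag{21}$$

for a fixed constant $C_0$. The bundle is empty unless $X$ stays at $x_i$ throughout gap $i$, and each listed cell contains at least the prescribed number of jumps of $X$. A pattern has at most $1+N_{n_1}$ bundles, since its jumps of $X$ are consecutive. This factor can be absorbed in $\Xi_{n_1}$.

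Raise (21) to the power $s$ and apply the Markov property at integer times. By (F1), the listed cells contribute at most $C^{k+l}\gamma^l$. By (F2) and (F3), gap $i$ contributes at most $C\mathrm e^{-cm_i}$, because $\Lambda_{x_iz_i}(s)<0$. There are at most $C^{k+l}$ lists of paths and edges. Summing over the differences $n_{i+1}-n_i$ proves all three statements. ∎

We divide the bundles into four classes.

* *Short* bundles have $l=0$ and lie in one cell.
* *Long* bundles have $l=0$ and meet several cells.
* *Shifts* have type $(1,1)$. As the slow graph is simple, a shift only displaces one jump of $X$. Let $B_j$ be the total weight of the shifts of jump $j$.
* *Mixed* bundles are all the others.

A path contains at most one detour from each bundle that is not short, since two such detours would overlap. Moreover, every jump of $X$ belongs to a shift or to a mixed detour. For any $\epsilon\in(0,1]$ it follows that

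$$Z^R_T\le\exp\Big(\sum_{\rm short}\omega\Big)\prod_{\rm long}(1+\omega)\prod_j(\epsilon+B_j)\prod_{\rm mixed}(1+\epsilon^{-l}\omega). \tag{22}$$

Indeed, every compatible collection of detours appears when the right side is expanded. For each jump covered by a mixed detour we select the term $\epsilon$, and these terms cancel the factors $\epsilon^{-l}$.

We now bound the mean logarithm of each factor per unit time, using $\ln(1+u)\le u^s/s$ for $0<s\le1$.

The short bundles in cell $n$ have total weight at most $\Xi_n\sum_{k\ge2}(C\gamma)^k$. They contribute $O(\gamma^2)$.

A mixed bundle has $l=1$ and $k\ge2$, or else $l\ge2$. In both cases the exponent in (20) is at least $1+s_0$. The sum over types is geometric and gives $O_\epsilon(\gamma^{1+s_0})$.

For the shifts, we have

$$\ln(\epsilon+B_j)\le\ln(\epsilon+B^M_j)+\sum\ln(1+\omega/\epsilon),$$

where the sum is over the shift bundles of jump $j$ with $n_2-n_1\ge M$. By Lemmas 1 and 2, the shifts contribute at most (16) plus $C\epsilon^{-s_0}\mathrm e^{-cM}\gamma$. Let $\gamma\to0$, then $M\to\infty$, and then $\epsilon\to0$. These three classes together contribute at most $\kappa^R\gamma+o(\gamma)$.

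For the long bundles, fractional moments alone would miss the exact exponent. We need the following estimate.

**Lemma 3.** *Suppose $\alpha=\alpha_{xz}\le1/2$, and put $S_m=W^{xz}_{0,m}+C_0\gamma m$. There is $\alpha'=\alpha-O(\gamma)$ such that, for all $u>0$ and all $y$,*

$$\sum_{m\ge0}\mathbb E^x_y\ln(1+u\,\mathrm e^{S_m})\le Cu^{\alpha'}. \tag{23}$$

*Proof.* Let $\alpha'$ be the positive zero of $\Lambda_{xz}(s)+C_0\gamma s$. Convexity gives $\Lambda'_{xz}(\alpha)>0$, so $\alpha'=\alpha-O(\gamma)$. By (F3) and the maximal inequality, $S$ ever reaches $[n,\infty)$ with probability at most $C\mathrm e^{-\alpha'n}$, for every integer $n$.

Applying (F3) at $s=\alpha/2$ shows that the mean number of times $m$ with $S_m\ge-1$ is at most $C$. By the strong Markov property at the first visit to $[n,n+1)$, the mean number of visits to that interval is at most $C\mathrm e^{-\alpha'n}$. The left side of (23) is therefore at most

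$$C\sum_{n\in\mathbb Z}\mathrm e^{-\alpha'n}\ln(1+u\,\mathrm e^{n+1})\le Cu^{\alpha'}.$$

The last constant is uniform because $\alpha/2\le\alpha'\le1/2$. ∎

Along a long bundle, $\xi$ follows a closed walk $x,z_1,\dots,z_{k-1},x$ with all $z_i\ne x$. By (20), the walks with $ks_0\ge2$ contribute $O(\gamma^2)$ in total. Only finitely many walks remain.

Fix one of them and put $\alpha=\min_i\alpha_{xz_i}$. Since $k\ge2d(x,z_i)$ for every $i$, we have $k\alpha\ge\theta$. If $k\alpha>\min(\theta,1)$, choose $s<\min(\alpha,1)$ with $ks>\min(\theta,1)$. Lemma 2 then bounds the contribution of the walk by $o(\gamma^{\min(\theta,1)})$.

Otherwise $k\alpha=\theta\le1$, and so $\alpha\le1/2$. Any index $i$ attaining $\alpha$ must satisfy $2d(x,z_i)=k$. Since $d(x,z_i)\le\min(i,k-i)$, this forces $i=k/2$. All other states of the walk therefore have $\alpha_{xz}>\alpha$.

Patterns with $n_{i+1}=n_i$ have no gap at $z_i$. For them, the proof of Lemma 2 applies with $s=\alpha$ and gives $C\gamma^\theta$.

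For the other patterns, write (21) as $C\gamma^k\omega_-\,\mathrm e^{S_{m_i}}\,\omega_+$, with $S$ counted from the start of gap $i$. Here $\omega_-$ and $\omega_+$ collect the factors and indicators before and after that gap. Fix all the other cell differences. Given the past, the law of $\omega_+$ depends only on the state $(x,y)$ at the end of the gap, and not on $m_i$. Bound the conditional expectation by its sum over $y$. Then (F2) and Lemma 3 give

$$\sum_{m_i\ge0}\mathbb E\ln(1+\omega)\le C\gamma^{k\alpha'}\,\mathbb E\,\omega_-^{\alpha'}\,\sum_y\mathbb E\big[\omega_+^{\alpha'}\,\big|\,x,y\big].$$

As in Lemma 2, these moments decay exponentially in the other gaps, because those gaps have $\alpha_{xz}>\alpha$. Their sum is bounded, and $\gamma^{k\alpha'}\le C\gamma^\theta$. Collecting all contributions,

$$F^R\le\kappa^R\gamma+o(\gamma)+C\gamma^\theta. \tag{24}$$

This is the upper bound in cases (iii) and (iv).

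### E. Lower bounds

Divide time into blocks of length $\ell=L^3$. In each block where $X$ has a constant value $x$, we choose a state $z$ and a possibly empty family of disjoint intervals. The choice depends only on $x$ and on the fast trajectory in the block. Each interval has length at least two and lies at distance more than $M$ from the ends of the block.

On such an interval, consider the detours that follow a shortest walk from $x$ to $z$ during the first time unit and return during the last. With $d=d(x,z)$, their total weight satisfies

$$\omega\ge\gamma^{2d}\exp[W-C(1+N)]. \tag{25}$$

Here $W$ is the increment of $W^{xz}$ between the two end units, and $N$ is the number of jumps in those units.

Restrict the integral (10) to paths that use any subset of these intervals and displace each jump of $X$ as in $\hat B^M_j$. These modifications occupy disjoint time intervals, so their weights multiply to $\prod_j\hat B^M_j\prod(1+\omega)$. Truncation at $0$ and $T$ changes the mean logarithm by an amount bounded in $T$. Lemma 1 and (F2) give

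$$F^R\ge\kappa^R_M\gamma-O_M(\gamma^2)+\Phi,\qquad \Phi=\frac{\mathrm e^{-C\gamma\ell}}{\ell}\sum_{x,y}p(x,y)\,\mathbb E^x_y\sum\ln(1+\omega). \tag{26}$$

The last sum is over the intervals of one block, and $\kappa^R_M=\sum_aJ^a\,\mathbb E^a\ln\int_{-M}^Mb^Rdt$. If $\mu<0$, then $\kappa^R_M$ increases to $\kappa^R$.

*Case (iv).* Use no intervals and let $M\to\infty$.

*Case (i).* Take $M=1$. If $\mu^*_x>0$, use the single interval $[2,\ell-2]$ and a state $z$ attaining $\mu^*_x$. By (18) and (25), $\mathbb E^x_y\ln(1+\omega)\ge\mu^*_x\ell-CL$. Hence $\Phi\ge\sum_x\bar p(x)\mu^*_x-C/L^2$.

In the two remaining cases we fix a pair $(x,z)$ and select the intervals by consecutive trials. A trial has three steps:

1. Wait for one time unit.
2. Follow the increment of $W^{xz}$ until it leaves $(-H_-,H_+)$, but for a time of at most $\ell/4$.
3. Wait for another time unit.

The trial succeeds if it exits at the top and there is no jump during either wait. The first trial starts at time $\ell/4$, and new trials are started until time $\ell/2$. We select the intervals of the successful trials.

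Suppose that, from every initial state, the mean duration of a trial is at most $\bar\tau$ and its success probability is at least $\rho$. The trials cover a time of at least $\ell/4$, so their mean number is at least $\ell/(4\bar\tau)$. Therefore

$$\Phi\ge c\,\frac{\rho}{\bar\tau}\,\ln\big(1+c\,\gamma^{2d}\,\mathrm e^{H_+}\big), \tag{27}$$

with $c$ independent of $M$.

*Case (iii).* Choose a pair attaining (6), and put $\alpha=\alpha_{xz}$ and $H_+=2dL$. Take $H_-$ to be a constant with $\mathrm e^{-\alpha H_-}\max h_\alpha\le\frac12\min h_\alpha$. The jumps of $W$ are bounded. Without the time limit, optional stopping of $\mathrm e^{\alpha W}h_\alpha(Y)$ shows that exit at the top has probability at least $c\,\mathrm e^{-\alpha H_+}=c\gamma^\theta$.

By (F3) at $s=\alpha/2$, the probability of no exit by time $t$ is at most $C\mathrm e^{-ct}$. The time limit is thus negligible, and we may take $\bar\tau=C$ and $\rho=c\gamma^\theta$. Equation (27) gives $\Phi\ge c\gamma^\theta$. This proves the lower bound for $\theta<1$. For $\theta=1$, we also choose $M$ so that $\kappa^R-\kappa^R_M<c/2$.

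*Case (ii).* Choose $x\ne z$ with $\mu_{xz}=0$, and put $H_\pm=3dL$. The martingale in (18) has asymptotic variance $v=\sum_ej^x_e(\phi^{xz}_e)^2$ per unit time.

We claim that $v>0$. Otherwise all $\phi^{xz}_e$ vanish. Then (17) gives $R^z=R^x$, and $w^z_e=w^x_e\exp[g^{xz}(e_+)-g^{xz}(e_-)]$. These two relations make $\exp g^{xz}$ harmonic for the frozen dynamics, hence constant. This contradicts (A2).

Optional stopping now shows that exit at the top has probability $\frac12+O(1/L)$. By the Poisson equation for the quadratic variation, $\mathbb E^x_y(\mathcal M^z_\tau)^2=v\,\mathbb E^x_y\tau+O(1)$ at bounded stopping times. The mean exit time is therefore $O(L^2)$, and the time limit is reached with probability $O(1/L)$. With $\rho=c$ and $\bar\tau=CL^2$, (27) gives $\Phi\ge c/L$.

Together with (19) and (24), these bounds prove the proposition and the theorem. ∎

## IV. Applications

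### A. Model system

All four regimes occur in a network with four states. Let $X\in\{\mathrm{on},\mathrm{off}\}$ flip at rate $\gamma$. Let $Y\in\{0,1\}$ move on two parallel edges, which form a cycle. When $X$ is on, the clockwise rates are $4$ and the counterclockwise rates are $1$. When $X$ is off, all fast rates equal $\lambda$.

The constant vector is an eigenvector of (4), and

$$\Lambda_{\rm on,off}(s)=4\lambda^s+(\lambda/4)^s-5(1-s)-2\lambda s, \tag{28}$$

$$\mu_{\rm on,off}=5\ln\lambda-\ln4+5-2\lambda.$$

For the opposite pair, $\Lambda_{\rm off,on}$ is strictly convex and vanishes at $s=1$, so $\alpha_{\rm off,on}=1$. The value $\theta=1$ is reached at $\lambda=(61\pm9\sqrt{41})/8$. With rounded thresholds, the theorem gives:

| Rate $\lambda$ | MEP rate as $\gamma\to0$ |
|---|---|
| between $0.623$ and $6.48$ | tends to $\mu_{\rm on,off}/2$ |
| at either zero of $\mu_{\rm on,off}$ | $\asymp1/\ln(1/\gamma)$ |
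| between $0.421$ and $0.623$, or between $6.48$ and $14.83$ | $\asymp\gamma^\theta$ with $0<\theta<1$ |
| below $0.421$ or above $14.83$ | $K\gamma+o(\gamma)$ |

By continuity, $\theta$ takes every value in $(0,1)$. For example, $\theta\approx0.67$ at $\lambda=10$.

### B. The role of the affinities

The affinity of a fast cycle at $x$ is the sum of $A^x_e$ around it.

**Corollary 1.** *Fix the two graphs and prescribe the fast cycle affinities at each $x$. Consider the networks with these affinities that satisfy (A1) and (A2). If the affinities do not depend on $x$, all these networks are in case (iv). Otherwise, a nonempty open subset of them is in case (i).*

*Proof.* If the affinities agree, then $A^x_e-A^z_e$ is a gradient. By (3), $W^{xz}-U^{xz}$ is bounded. Hence $\mu_{xz}=-D_{xz}<0$ and $\alpha_{xz}=1$ for all $x\ne z$.

Otherwise, some simple cycle has different affinities at two states $x$ and $z$. By adding gradients, choose forces with the prescribed affinities that are constant along this cycle. Call their values $A$ at $x$ and $A'$ at $z$. After exchanging the states or reversing the cycle if necessary, $-A\le A'<A$.

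For each slow state, give an edge of the cycle with force $A_e$ the rate $1/(1+\mathrm e^{-A_e})$. Give every other edge the rate $\mathrm e^{A_e/2}$, multiplied by $\eta$ if the edge starts on the cycle. This factor changes no cycle affinity.

As $\eta\to0$, $\pi_x$ becomes uniform on the cycle. With $u=1/(1+\mathrm e^{-A})$ and $u'=1/(1+\mathrm e^{-A'})$,

$$\mu_{xz}\to u\ln\frac{1-u'}{1-u}+(1-u)\ln\frac{u'}{u}.$$

As a function of $u'$, this expression decreases strictly on $[1-u,u]$ and vanishes at $u$. It is positive because $1-u\le u'<u$. The condition $\mu_{xz}>0$ is open, and a slight rescaling of the fast rates at each slow state ensures (A2). ∎

The biochemical model and the simulated network of Ref. [5] have fast affinities independent of the slow state. This explains why the singular regimes did not appear there.

In contrast, case (i) is generic for a weakly coupled, driven sensor. Let $w^x_e=w_e\exp(\eta\psi^x_e)$, where the unperturbed rates have stationary fluxes $j_e$. Equation (5) gives

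$$\mu_{xz}=\eta(\Psi_x-\Psi_z)+O(\eta^2),\qquad \Psi_x=\sum_e(j_e-j_{\bar e})\psi^x_e.$$

If the unperturbed dynamics carries a current, the couplings $\psi$ with all $\Psi_x$ equal form a proper linear subspace. For every other coupling, $\mu>0$ at all sufficiently small $\eta\ne0$.

### C. MEP and the accuracy of sensing

Equations (10) and (12), together with $F=\kappa\gamma+o(\gamma)$, also give the long-time mutual information rate:

$$\dot I=\gamma\sum_aJ^a\Big[\ln\frac1{\gamma\bar w^a}+1-\mathbb E^a\ln B\Big]+o(\gamma). \tag{29}$$

The leading term has the form found for memoryless channels in Ref. [18], and heuristically for a four-state model in Ref. [4]. Equation (29) holds in all four regimes.

In the model of Sec. IV A, $\dot I=\gamma L+O(\gamma)$ for every $\lambda$. The stationary distribution is uniform, so $X_t$ and $Y_t$ are independent. Nevertheless, the MEP passes through all four regimes and can remain of order one. A large MEP therefore does not imply an accurate readout.

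To examine the converse, suppose that every frozen dynamics satisfies detailed balance. By Corollary 1, case (iv) applies. With $\chi(y)=f^{\bar a}_y/f^a_y$, (3) and (7) give $b^R(t)=b(t)\chi(Y_t)/\chi(Y_0)$. Thus

$$\Delta_a=\mathbb E^a\ln\int q(t)\frac{\chi(Y_t)}{\chi(Y_0)}\,dt. \tag{30}$$

By (14), $\int q(t)\chi(Y_t)dt$ has mean one. Jensen's inequality then yields

$$K\le\Sigma^{(3)}-\Sigma^{(1)}. \tag{31}$$

For these sensors, the short-time value $\sigma^{(3)}_X$ of Ref. [5] is, to leading order, an upper bound on the long-time MEP rate. The bound can be arbitrarily far from tight.

**Corollary 2.** *Let $X,Y\in\{0,1\}$ and $0<\delta<1/2$. Let $X$ flip at rate $\gamma$. Given $X=x$, let $Y$ jump to the value $x$ at rate $\beta^x(1-\delta)$ and away from it at rate $\beta^x\delta$. For every $\beta>0$, as $\gamma\to0$,*

$$\mathbb P(Y_t\ne X_t)\to\delta,\qquad \frac{\sigma_{XY}}\gamma\to(1-2\delta)\ln\frac{1-\delta}\delta.$$

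*However, $\lim_{\beta\to\infty}\lim_{\gamma\to0}\sigma^M/\gamma=0$.*

*Proof.* The first limit follows from (2). The network has one cycle, with current $\gamma(1-2\delta)/2+O(\gamma^2)$ and affinity $2\ln[(1-\delta)/\delta]$. This gives the second limit.

Here $\Sigma^{(1)}=0$, and $\chi$ is positive and independent of $\beta$. Let $I_0$ be the maximal interval around time zero in which $Y$ does not jump. By (30) and bounded convergence, it suffices to show that $\int_{I_0}q\,dt\to1$ in probability.

On the side of the switch where $X=0$, the law of $Y$ does not depend on $\beta$. On the side where $X=1$, the same is true in the time variable $u=\beta|t|$. We couple the trajectories for all $\beta$ accordingly. If $n$ is the number of jumps between $0$ and $t$, then on the two sides, respectively,

$$b(t)\le(\beta/\delta)^n\,\mathrm e^{-(\beta\delta-1)|t|},\qquad b(t)\le(\beta\delta)^{-n}\,\mathrm e^{u}.$$

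Consider times outside $I_0$. On the first side, $|t|$ is almost surely bounded away from zero and $n/|t|$ is bounded above. On the second side, $n/u$ is almost surely bounded away from zero. Hence $\beta\int_{\mathbb R\setminus I_0}b\,dt\to0$ almost surely.

On the part of $I_0$ where $X=1$, we have $b\ge1$ once $\beta\delta\ge1$. Thus $\beta\int_{I_0}b\,dt$ stays bounded away from zero, which proves the claim. ∎

Changing $\beta$ leaves the readout error, the circulation and the dissipation unchanged to leading order in $\gamma$. Yet for large $\beta$ the trajectory of the sensor displays almost all of the irreversibility, so almost none of it is mutual.

## V. Conclusions

For the networks of Sec. II, under (A1) and (A2), the long-time MEP rate has four regimes as the time scales separate. The regime and the exponent are determined by the finite matrices (4) and the slow graph. We obtained the limit in case (i), the coefficient of $\gamma$ in case (iv), and matching bounds up to constants in cases (ii) and (iii). The prefactors in these last two cases remain open.

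In the singular regimes, an observer of the reversed record attributes parts of it to the wrong slow state. This happens typically in case (i) and during rare fluctuations in case (iii). As a result, a fast trajectory can convey the slow one at the maximal leading-order information rate and still hide a finite fraction of the dissipation.

In case (iv), the MEP is the time asymmetry of the inferred switching times, minus the entropy production of the signal. The two four-state models show that the long-time MEP rate is not a general measure of sensing accuracy.

## References

[1] U. Seifert, Rep. Prog. Phys. **75**, 126001 (2012).

[2] P. Gaspard, J. Stat. Phys. **117**, 599 (2004).

[3] É. Roldán and J. M. R. Parrondo, Phys. Rev. E **85**, 031129 (2012).

[4] A. C. Barato, D. Hartich, and U. Seifert, *Rate of mutual information between coarse-grained non-Markovian variables*, arXiv:1306.1698.

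[5] G. Diana and M. Esposito, *Mutual Entropy-Production and Sensing in Bipartite Systems*, arXiv:1307.4728.

[6] M. Esposito, Phys. Rev. E **85**, 041125 (2012).

[7] D. Hartich, A. C. Barato, and U. Seifert, J. Stat. Mech. P02016 (2014).

[8] J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).

[9] Q. Zeng and J. Wang, arXiv:1707.01940.

[10] S. Bo and A. Celani, arXiv:1612.04999.

[11] J. Mehl, B. Lander, C. Bechinger, V. Blickle, and U. Seifert, Phys. Rev. Lett. **108**, 220601 (2012).

[12] M. Uhl, P. Pietzonka, and U. Seifert, J. Stat. Mech. 023203 (2018).

[13] M. Kahlen and J. Ehrich, arXiv:1803.04740.

[14] J. Knight, F. Kaveh, and G. Pruessner, arXiv:2507.22199; J. Knight and G. Pruessner, arXiv:2605.29201.

[15] B. Derrida and H. J. Hilhorst, J. Phys. A **16**, 2641 (1983).

[16] G. Genovese, G. Giacomin, and R. L. Greenblatt, arXiv:1602.03633.

[17] G. Giacomin and R. L. Greenblatt, arXiv:2105.00018; J. De Moor, C. Sadel, and H. Schulz-Baldes, arXiv:2411.11063; O. Collin, G. Giacomin, R. L. Greenblatt, and Y. Hu, arXiv:2501.08797.

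[18] Y. Peres and A. Quas, *Entropy rate for hidden Markov chains with rare transitions*, arXiv:1012.2086.

[19] B. Derrida, G. Giacomin, H. Lacoin, and F. L. Toninelli, Commun. Math. Phys. **287**, 867 (2009).

[20] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory* (Springer, 1981); D. Siegmund and B. Yakir, Bernoulli **6**, 191 (2000).

[21] E. S. Page, Biometrika **41**, 100 (1954).
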